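# Network Inference from Late and Noisy Snapshots of Unknown Consensus Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a consensus process retains the information needed to reconstruct its network. The data are noisy snapshots, each from a different run with unknown diffusion rates and an unknown duration of at most $T$ steps. We show that every connected topology with $N$ nodes, bounded degree and diameter $D$, whose edge weights are slightly perturbed at random, can be recovered exactly from $\exp(O(\log N+T\log^2N/D^2))$ snapshots, in time polynomial in that number. The dependence on $T$ is optimal for $\log N\le D\le\sqrt N$. Thus polynomially many snapshots suffice for $T$ up to order $D^2/\log N$, and in the worst case no longer. The main tool is an uncertainty principle valid on every such graph: all sparse signals keep an inverse-polynomial share of their energy in the slowest Laplacian modes.

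## I. Introduction

Many networks can be observed only through a process that runs on them. When that process is a diffusion, it also destroys the evidence. Differences between neighbors fade quickly, and after a short time only smooth patterns remain above the measurement noise.

Methods for inferring a graph from diffused signals follow three main approaches (see [1] for a recent survey). They (i) invert a filter of known form [2], (ii) seek a sparse matrix with the eigenvectors, or spectral templates, of the sample covariance [3], or (iii) seek a sparse matrix that nearly commutes with the sample covariance [4]–[6]. Other work targets coarse features, such as communities, instead of edges [7].

Zhu, Schaub, Jadbabaie and Segarra [8] introduced a hierarchy of such problems for consensus dynamics. In the most general one, their Problem 3, each snapshot has its own unknown duration and rates. For this problem they show that the sample covariance asymptotically reveals the ordered eigenvectors, but they do not prove that the network is recovered. They leave open how the required sample size depends on the topology. Even for known dynamics, their bounds involve all gaps between covariance eigenvalues. These shrink exponentially with the duration $T$, so the bounds give polynomial sample sizes only for $T=O(\log N)$.

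In this paper we show that a sparse network remains recoverable long after most of its spectrum has fallen below the noise.

*Contributions:* The following results concern arbitrary connected topologies of bounded degree with randomly perturbed weights.

(i) We prove that the modes with eigenvalue $O(\log^2N/D^2)$ detect every sparse signal (Theorem 1). Their eigenvectors alone stably determine the Laplacian up to scale (Theorem 2). On a $d$-dimensional grid there are only $O(\log^dN)$ such modes.

(ii) We solve Problem 3 of [8], with measurement noise added, using $\exp(O(\log N+T\log^2N/D^2))$ snapshots and time (Theorem 3). On a square grid this is polynomial up to $T\asymp N/\log N$, while no method is polynomial beyond $T\asymp N\log N$.

(iii) We show that the dependence on $T$ is optimal in terms of $N$ and $D$, that the perturbation cannot be omitted, and that the polynomial's exponent must grow with the degree (Theorem 4).

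Our exponents are very large. The results determine when recovery has polynomial cost, and we do not claim that the algorithm is practical.

*Paper outline:* Sections II and III describe the model and the problem. Section IV proves the uncertainty principle, Section V gives the recovery guarantees, and Section VI gives the lower bounds. Section VII concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $[X,Y]=XY-YX$. The standard basis vectors are $e_u$, and $\mathbf 1$ is the all-one vector. A vector is $s$-sparse if it has at most $s$ nonzero entries. Positive constants $c,C$ may change from line to line. They depend only on the degree bound $\Delta$ and on any parameter fixed in the statement, and $N$ is assumed large in terms of these.

## II. Preliminaries

### A. Graphs and Laplacians

Let $G=(V,E)$ have $N$ nodes, hop distance $d(u,v)$, closed balls $B(u,r)$ and diameter $D$. Edge weights $w$ define the Laplacian
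$$L=\sum_{\{u,v\}\in E}w_{uv}(e_u-e_v)(e_u-e_v)^\top,$$
with eigenvalues $0=\lambda_1\le\dots\le\lambda_N$. If degrees are at most $\Delta$ and weights lie in $[0,1]$, then $\lambda_N\le2\Delta$. The matrix $P=I-L/\lambda_N$ has spectrum in $[0,1]$. For $z>0$, define
$$R_z=z(L+zI)^{-1}=\sum_{t\ge0}c_tP^t,\qquad c_t=(1-\theta)\theta^t,\quad\theta=\frac{\lambda_N}{\lambda_N+z}.\tag{1}$$
Here $\sum_tc_t=1$ and $\sum_ttc_t=\lambda_N/z$.

We use two elementary facts. First, $[L^t]_{uv}$ vanishes for $t<d(u,v)$, and it is nonzero for $t=d(u,v)$ if the weights are positive. Second, if all nonzero weights are at least $\omega$, then all positive eigenvalues are at least $\omega/N^2$, by Cauchy–Schwarz along a path.

The vector $e_o$ is *cyclic* if the vectors $L^te_o$ span $\mathbb R^N$. Equivalently, the eigenvalues are simple and no eigenvector vanishes at $o$.

### B. Snapshots of consensus dynamics

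The $k$th snapshot is
$$y_k=\prod_{t=1}^{T_k}\big(I-\alpha_t^{(k)}L\big)\,\xi_k+\zeta_k,\qquad k=1,\dots,M,\tag{2}$$
where $\xi_k$ is the initial state and $\zeta_k$ is measurement noise. The model of [8] has $\zeta_k=0$. We call $\tau_k=\lambda_N\sum_t\alpha_t^{(k)}$ the *age* of the snapshot.

## III. Problem formulation

### A. Assumptions

One parameter $n\ge N$ bounds all secondary quantities. The results in the introduction correspond to $n=N$.

**Assumption 1 (Perturbed weights).** $G$ is connected and has maximum degree at most $\Delta$. The weights are independent, lie in $[0,1]$, and have densities bounded by $n$.

This is the bounded-density model of smoothed analysis [9], [10]. An adversary chooses the topology and can confine each weight to any interval of length $1/n$. Since $N\le\Delta^{D+1}$, the diameter is large whenever $N$ is.

**Assumption 2 (Dynamics).** All rates satisfy $0<\alpha_t^{(k)}<1/\lambda_N$, and at least $M/n$ snapshots have $1/n\le\tau_k\le\tau$.

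Since $\tau_k\le T_k$, any bound on the durations can serve as $\tau$. The rates and durations may depend on the weights, but not on the inputs or the noise.

**Assumption 3 (White input and noise).** The vectors $\xi_k\sim\mathrm N(0,\sigma^2I)$ and $\zeta_k\sim\mathrm N(0,\nu^2I)$ are independent of each other and of the weights, with $1/n\le\sigma\le n$ and $0\le\nu\le n$.

### B. Formal problem statement

**Problem 1 (Unknown filters and noise).** Given $y_1,\dots,y_M$, $\Delta$ and $n$, find $E$ and estimate $\bar L=L/\operatorname{tr}L$.

The scale of $L$ can be absorbed into the rates, so it cannot be identified. None of $D,\tau,\sigma,\nu,T_k,\alpha_t^{(k)}$ is given.

## IV. Sparse signals in the slow modes

Two sparse networks differ by a matrix with sparse rows. To distinguish them at late times, we must show that a sparse vector cannot lie almost entirely in the fast modes. We first show that any single node detects every sparse vector through the resolvent. The starting point is a special choice of a few weights that makes the resolvent nearly triangular.

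**Lemma 1.** Let $G$ be any connected graph, let $U$ be a set of $s+1$ nodes containing $o$, and let $F$ be the set of edges meeting $U$. Fix $0<\omega\le1$ and weights in $[\omega,1]$ outside $F$. Let $0<\beta\le1/2$ and $z_a=\beta^{2a+1}$. There are an ordering $u_0=o,u_1,\dots,u_s$ of $U$, integers $1\le N_a\le N$, and weights in $[0,1]$ on $F$ such that
$$\Big|[R_{z_a}]_{u_jo}-\frac{\mathbb 1\{j\le a\}}{N_a}\Big|\le\frac{5\beta N^2}{\omega},\qquad0\le a,j\le s.$$

*Proof.* Extend a maximal forest of $(V,E\setminus F)$ to a spanning tree of $G$. Root it at $o$, order $U$ by depth, and let $f_j\in F$ join $u_j$ to its parent. Removing $f_1,\dots,f_s$ splits the tree into parts $V_j\ni u_j$. Every edge outside $F$ lies within one part, and $f_j$ joins $V_j$ to some $V_i$ with $i<j$. Give $f_j$ weight $\beta^{2j}$, the other tree edges in $F$ weight $1$, and the rest of $F$ weight $0$.

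Let $L_a$ be the Laplacian obtained by deleting all $f_j$ with $j>a$. Its component containing $o$ is $V_0\cup\dots\cup V_a$. Let $N_a$ be the size of this set. The projector onto $\ker L_a$ then has $(u_j,o)$ entry $\mathbb 1\{j\le a\}/N_a$.

The positive eigenvalues of $L_a$ are at least $\omega\beta^{2a}/N^2$. Hence $z_a(L_a+z_aI)^{-1}$ is within $\beta N^2/\omega$ of that projector in spectral norm. By the resolvent identity, it is also within $\|L-L_a\|_2/z_a\le4\beta$ of $R_{z_a}$. ∎

Taking $U=V$ and $\beta$ small makes the vectors $R_{z_a}e_o$ a basis, so $e_o$ is cyclic. Cyclicity is the nonvanishing of a polynomial in $w$. Therefore, on any connected graph, **every $e_o$ is cyclic for almost all weights** (compare [11]). The next lemma is a quantitative version for sparse vectors.

**Lemma 2.** Fix $s$. Under Assumption 1, the following holds with probability at least $1-2n^{-2}$. All weights are at least $n^{-5}$, and for every node $o$ and every $s$-sparse $x$ there is $z\ge n^{-C}$ with
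$$|x^\top R_ze_o|\ge n^{-C}\|x\|.$$

*Proof.* Some weight is below $n^{-5}$ with probability at most $|E|n^{-4}\le n^{-2}$. Fix $U$, $o$ and $F$ as in Lemma 1. Condition on the weights outside $F$, and suppose that they are at least $\omega=n^{-5}$. Take $\beta=n^{-9}$ and set
$$W=\big([R_{z_a}]_{u_jo}\big)_{a,j},\qquad\rho=\prod_{a=0}^s\frac{\det(L+z_aI)}{\det(L^\circ+z_aI)},$$
where $L^\circ$ is $L$ with the weights on $F$ set to zero.

Each weight enters $L$ through a positive semidefinite term of rank one. For weights in $[0,1]$ this gives $1\le\rho\le\prod_a(1+2/z_a)^{|F|}\le n^C$. It also shows that every cofactor of $L+z_aI$ is affine in each weight. Thus $\Phi=\rho\det W$ is a polynomial of degree at most $s+1$ in each of the $|F|\le(s+1)\Delta$ remaining weights.

At the weights of Lemma 1, multiplying row $a$ of $W$ by $N_a$ gives a unit triangular matrix of zeros and ones, up to entrywise error $5/n$. So $|\Phi|\ge n^{-s-1}/2$ at that point. By Lemma 4 in the Appendix, $|\Phi|\ge n^{-C}$ at the random weights, except with probability $n^{-s-3}$.

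In that case $|\det W|\ge n^{-C}$. The entries of $W$ are bounded by $1$, so its least singular value is at least $n^{-C}$. A union bound over the at most $N^{s+1}$ pairs $(U,o)$ completes the proof. ∎

Lemma 2 leaves us free to place $o$ far from the support of $x$. Only slow modes carry information over such a distance, which gives the following result.

**Theorem 1 (Uncertainty principle).** Fix $s$. There are a constant $C_0$ and $s+1$ nodes of $G$, called *anchors*, with the following property on the event of Lemma 2. Put
$$p_0=\exp(-C_0\log^2n/D^2).$$
For every $s$-sparse $x$ there are an anchor $o$ and an $n^{C_0}$-Lipschitz function $\varphi:[0,1]\to[0,1]$, vanishing on $[0,p_0]$, such that
$$|x^\top\varphi(P)e_o|\ge n^{-C_0}\|x\|.\tag{3}$$
In particular, if $\Pi$ is the spectral projector of $P$ for $[p_0,1]$, then
$$\|\Pi x\|\ge n^{-C_0}\|x\|\quad\text{for all $s$-sparse }x.\tag{4}$$

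*Proof.* Let $r=\lfloor D/(2s)\rfloor\ge D/(4s)$. Place the anchors at spacing $2r$ on a shortest path of length $D$. No node is at distance less than $r$ from two anchors, so some anchor $o$ is at distance at least $r$ from the support of $x$. Assume $\|x\|=1$.

We use the argument of Carne [12]. If $Y_t$ is simple random walk on $\mathbb Z$ and $\mathrm{Ch}_k$ is the $k$th Chebyshev polynomial, then $P^t=\mathbb E\,\mathrm{Ch}_{|Y_t|}(P)$. We have $\|\mathrm{Ch}_k(P)\|_2\le1$, and $x^\top\mathrm{Ch}_k(P)e_o=0$ for $k<r$. Hence $x^\top e_o=0$, and for $t\ge1$,
$$|x^\top P^te_o|\le\mathbb P(|Y_t|\ge r)\le2e^{-r^2/(2t)}.\tag{5}$$

Take $z$ from Lemma 2, and write $C_1$ for the constant there. Set
$$\ell=\log(8n^{C_1}),\qquad J=\lceil r^2/(2\ell)\rceil,\qquad p_1=e^{-2\ell^2/r^2},$$
$$\varphi(p)=\sum_{t\ge J}c_t\max(p^t-p_1^t,0).$$
This function takes values in $[0,1]$, vanishes on $[0,p_1]$, and has Lipschitz constant at most $\lambda_N/z\le2\Delta n^{C_1}$.

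By (5), the terms $t<J$ of (1) contribute at most $2e^{-\ell}$ to $|x^\top R_ze_o|$. The sum of the other terms differs from $\varphi(P)$ by at most $p_1^J\le e^{-\ell}$ in spectral norm. Therefore
$$|x^\top\varphi(P)e_o|\ge n^{-C_1}-3e^{-\ell}=\tfrac58n^{-C_1}.$$
For large $C_0$ we have $p_0\le p_1$, and (3) follows. Finally, $\|\varphi(P)x\|\le\|\Pi x\|$ gives (4). ∎

We call the eigenvectors in the range of $\Pi$ the *slow modes*. Their Laplacian eigenvalues are at most $C_0\lambda_N\log^2n/D^2$.

**Remark 1 (Related work [13]–[15]).** On the integers, bounds like (4) are the basis of sparse super-resolution [13] and rely on the explicit Fourier basis. Graph uncertainty principles have been derived from eigenvector delocalization [14] and from the nonvanishing of eigenvector minors [15]. Theorem 1 is quantitative, uses only the bottom of the spectrum, and allows an arbitrary topology.

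## V. Topology inference from the slow modes

From now on, the anchors, $C_0$, $p_0$ and $\Pi$ are those of Theorem 1 with $s=2(\Delta+1)^2$. We need one more consequence of the perturbation.

**Lemma 3.** Fix $K$. Consider all matrices $W(w)$ with at most $K$ rows and columns, each entry of which has the form $\pm[L^t]_{uv}$ with $0\le t\le K$. With probability at least $1-n^{-2}$, every such matrix that is injective for some real weights on $E$ has least singular value at least $n^{-C}$ at the random weights.

*Proof.* Some maximal minor is a nonzero integer polynomial of total degree at most $d=K^2$ in a bounded number of weights. It is nonzero at some point with coordinates in $\{0,1/d,\dots,1\}$, where its modulus is at least $d^{-d}$. Apply Lemma 4 and take a union bound over the polynomially many matrices. The entries are bounded by $(2\Delta)^K$, so the bound on the minor gives the claim. ∎

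**Theorem 2 (Slow templates determine the network).** Under Assumption 1, the following holds with probability $1-O(n^{-2})$. Every Laplacian $X$ of a weighted graph on $V$ with maximum degree at most $\Delta$ and at most $|E|$ edges satisfies
$$\min_{b\in\mathbb R}\|X-bL\|\le n^C\,\|[X,L]\Pi\|.\tag{6}$$
In particular, if the slow modes of $L$ are eigenvectors of $X$, with any eigenvalues, then $X$ is a multiple of $L$.

*Proof.* The rows of $[X,L]$ are $s$-sparse, so (4) gives
$$\eta:=\|[X,L]\|\le n^{C_0}\|[X,L]\Pi\|.$$
Write $a\lesssim\eta$ for $a\le n^C\eta$. We show that $X$ is close to a polynomial in $L$, and then that this polynomial is nearly linear. For symmetric $Z$ we will use
$$(Ze_u)^\top L^te_v-e_u^\top L^t(Ze_v)=[Z,L^t]_{uv},\qquad\|[Z,L^t]\|\le t(2\Delta)^{t-1}\|[Z,L]\|.\tag{7}$$
Set $r_0=0$, $r_{j+1}=2(\Delta+2)(r_j+1)$ and $r=r_{2\Delta+3}$. We also assume the events of Lemma 3 with $K=2\Delta^{r+1}$ and of Lemma 2 with sparsity $\Delta^{r+1}$.

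*Step 1: $|X_{uv}|\lesssim\eta$ whenever $d(u,v)>r$.* Consider the distances from $v$ to the nodes in the support of $Xe_u$, and from $u$ to those in the support of $Xe_v$. There are at most $2\Delta+2$ such numbers, so some interval $(r_j,r_{j+1}]$ with $0\le j\le2\Delta+2$ contains none of them. Let
$$A=\operatorname{supp}(Xe_u)\cap B(v,r_j),\qquad A'=\operatorname{supp}(Xe_v)\cap B(u,r_j).$$
For $Z=X$ and $t\le r_{j+1}$, the left side of (7) involves $Xe_u$ only on $A$ and $Xe_v$ only on $A'$. If $X_{uv}\neq0$, then $v\in A$. By Lemma 3, it suffices to find weights for which
$$(x,x')\in\mathbb R^A\times\mathbb R^{A'}\ \longmapsto\ \big(x^\top L^te_v-e_u^\top L^tx'\big)_{1\le t\le r_{j+1}}$$
is injective.

In a breadth-first tree rooted at $v$, keep the paths to $A$ and to one node at distance $r_j+1$. Do the same for $u$ and $A'$. The two trees are disjoint and have at most $r_{j+1}$ edges in total. Give all other edges weight zero. Choose positive weights on the trees so that $e_v$ and $e_u$ are cyclic on their respective trees. Rescale one tree so that they share no nonzero eigenvalue.

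There are at most $r_{j+1}$ nonzero eigenvalues, all distinct. If $(x,x')$ is in the kernel, a Vandermonde argument and cyclicity show that $x$ is orthogonal to every nonconstant eigenvector of the first tree. So $x$ is constant on that tree. It vanishes at the node at distance $r_j+1$, hence $x=0$. Likewise $x'=0$.

*Step 2: one column of $X$ is close to that of a polynomial in $L$.* Obtain $X'$ from $X$ by zeroing the entries with $d(u,v)>r$. By Step 1, $\|X-X'\|\lesssim\eta$.

Take a shortest path $i_0,\dots,i_{2r+1}$, and put $i=i_0$ and $o=i_{2r+1}$. The matrix $([L^t]_{i\,i_j})_{0\le j,t\le r}$ is triangular and invertible. So there is a polynomial $q$ of degree at most $r$ such that $Z=X'-q(L)$ satisfies $Z_{i\,i_j}=0$ for $0\le j\le r$. Moreover, $Z_{uv}=0$ for $d(u,v)>r$, and $\|[Z,L]\|\lesssim\eta$.

We claim that $\|Ze_o\|\lesssim\eta$. Let $m=|B(i,r)|+|B(o,r)|$. By (7) and Lemma 3, it suffices to find weights for which
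$$x^\top L^te_o=e_i^\top L^tx'\qquad(0\le t<m)\tag{8}$$
forces $x=x'=0$, where $x$ is supported on $B(i,r)\setminus\{i_0,\dots,i_r\}$ and $x'$ on $B(o,r)$.

The two balls are disjoint. Take breadth-first trees of them containing the two halves of the path, and join these by the edge $i_ri_{r+1}$. Give all other edges weight zero. For the rest of this step, $L$ is the Laplacian of this tree.

Let $L_i$ and $L_o$ be its principal submatrices on the nodes off the path in the two balls. They are positive definite and depend linearly on disjoint sets of weights. Hence we can choose positive weights such that they share no eigenvalue and both $e_i$ and $e_o$ are cyclic.

Let $H(z)=(L-zI)^{-1}$. By Cayley–Hamilton, (8) extends to all $t$, so
$$\pi(z):=\frac{x^\top H(z)e_o}{H_{io}(z)}=\frac{x'^\top H(z)e_i}{H_{io}(z)}.$$
The vector $\psi=He_o/H_{io}$ has $\psi_i=1$ and solves $(L-zI)\psi=0$ away from $o$. It can be computed outward from $i$. Its value at $i_j$ determines it on the branches attached there, by inverting a diagonal block of $L_i-zI$. The equation at $i_j$ then gives its value at $i_{j+1}$.

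Thus every pole of $\pi$ is an eigenvalue of $L_i$. By symmetry, every pole is also an eigenvalue of $L_o$, so $\pi$ is a polynomial. As $z\to\infty$, $H_{io}$ has exact order $z^{-2r-2}$, while $H_{uo}=O(|z|^{-r-2})$ for $u\in B(i,r)$. Hence $\deg\pi\le r$. Now
$$(x-\pi(L)e_i)^\top H(z)e_o=e_i^\top\big(\pi(z)I-\pi(L)\big)H(z)e_o.$$
The right side is a polynomial in $z$ and the left side tends to zero at infinity, so both vanish. Cyclicity of $e_o$ gives $x=\pi(L)e_i$.

If $\pi$ were nonzero of degree $j$, then $x$ would be nonzero at $i_j$, which is excluded. So $\pi=0$ and $x=0$, and cyclicity of $e_i$ gives $x'=0$. This proves the claim.

*Step 3: $\|X-q(L)\|\lesssim\eta$.* We return to the random weights. Each $Ze_u$ is $\Delta^{r+1}$-sparse. By Lemma 2 there is $z\ge n^{-C}$ with
$$n^{-C}\|Ze_u\|\le|e_u^\top ZR_ze_o|\le\|[Z,R_z]\|+\|Ze_o\|\le\frac{\|[Z,L]\|}{z}+\|Ze_o\|\lesssim\eta.$$
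Summing over $u$ gives $\|Z\|\lesssim\eta$, as required.

*Step 4: $q$ is nearly linear.* Write $q(\lambda)=\sum_tq_t\lambda^t$. Since $(X-q(L))\mathbf 1=-q_0\mathbf 1$, we have $|q_0|\lesssim\eta$.

Suppose that $r$ pairwise disjoint edges of $G$ are absent from $X$. On each of them, $|\sum_{t\ge1}q_t[L^t]_{uv}|\lesssim\eta$. If only these edges have nonzero weight, then $[L^t]_{uv}=-2^{t-1}w_{uv}^t$, and the system is invertible for distinct positive weights. By Lemma 3, $|q_t|\lesssim\eta$ for all $t$.

Otherwise at most $2r\Delta$ edges of $G$ are absent from $X$. As $X$ has at most $|E|$ edges, at most $2r\Delta$ of its edges lie outside $E$. Choose a node $u$ that meets none of these extra edges, and nodes $u_j$ with $d(u,u_j)=j$ for $2\le j\le r$. Then $X_{uu_j}=0$, and the matrix $([L^t]_{uu_j})_{2\le j,t\le r}$ is triangular and invertible. By Lemma 3, $|q_t|\lesssim\eta$ for $t\ge2$.

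In both cases $\|X-q_1L\|\lesssim\eta$, which proves (6). ∎

**Remark 2 (Related work [3], [16]).** Recovery from incomplete templates is proved in [3] under algebraic conditions on the unknown graph. In [16], the subgraphs sharing the first $k$ eigenvalues and eigenvectors of a given graph are described, and generic uniqueness is proposed as a heuristic. Theorem 2 needs neither the eigenvalues nor a known supergraph, and it is stable.

### A. Solution to Problem 1: Extend from the anchors

Theorem 2 suggests seeking the sparsest Laplacian that nearly commutes with the sample covariance $S=M^{-1}\sum_ky_ky_k^\top$. There are exponentially many edge sets to consider. However, the columns of $\bar L$ at the anchors determine all other columns, and the anchor columns can be guessed.

Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $S$, let $\mu_{N+1}=0$, and let $U_a$ project onto the first $a$ eigenvectors. A *guess* consists of $s+1$ nodes $o$, each with a $(\Delta+1)$-sparse vector $x_o$ whose entries are multiples of $1/M$ in $[-1,1]$. For a guess and a node $u$, define
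$$\operatorname{res}_u(x)=\max_o\sum_{a=1}^N(\mu_a-\mu_{a+1})\,\big|x^\top U_ae_o-e_u^\top U_ax_o\big|.\tag{9}$$
On each fixed support of $x$, minimizing (9) is a linear program.

> **Algorithm 1: AnchoredTemplates**
>
> **Input:** snapshots $y_1,\dots,y_M$, parameters $\Delta,n$. **Output:** Laplacian $\hat L$.
>
> 1. Compute $S$ and its eigendecomposition. Set $\varepsilon=n^5/\sqrt M$.
> 2. For each guess and each node $u$, find a $(\Delta+1)$-sparse minimizer $\hat x_u$ of (9).
> 3. For each guess, form a candidate graph by joining $u\ne v$ when both $[\hat x_u]_v$ and $[\hat x_v]_u$ are at most $-n^{-7}/2$. Discard it if it has no edges or some degree exceeds $\Delta$.
> 4. For each candidate, minimize $\|[X,S]\|$ over the Laplacians of trace one supported on it. Accept the candidate if the minimum is at most $3\varepsilon$.
> 5. Return the minimizer for an accepted candidate with the fewest edges.

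For $M\ge N$, the algorithm uses one eigendecomposition and $M^{O(\Delta^3)}$ linear and convex quadratic programs, each of size polynomial in $N$.

**Theorem 3 (Recovery from late snapshots).** There is $C_*=C_*(\Delta)$ with the following property. Let Assumptions 1–3 hold, and suppose that
$$M\ge\Gamma^{C_*},\qquad\text{where }\Gamma=n\exp\big(\tau\log^2n/D^2\big).$$
Then, with probability at least $1-1/n$ over the weights and the snapshots, the output of Algorithm 1 has edge set exactly $E$, and
$$\|\hat L-\bar L\|\le n^{-8}\sqrt{\Gamma^{C_*}/M}.$$

*Proof.* Fix weights in the events of Theorems 1 and 2. Then $\bar L_{uv}\le-n^{-7}$ on $E$, and $\|\bar L\|\le1$.

*The mean covariance.* With $a_t^{(k)}=\lambda_N\alpha_t^{(k)}\in(0,1)$, we have $\Sigma:=\mathbb ES=f(P)$, where
$$f(p)=\nu^2+\frac{\sigma^2}{M}\sum_k\prod_t\big(1-a_t^{(k)}+a_t^{(k)}p\big)^2.$$
This polynomial has nonnegative coefficients, so it is convex on $[0,1]$. The inequalities $p^a\le1-a+ap\le1$ give
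$$f'(p)\ge\frac{\sigma^2}{M}\sum_k2\tau_kp^{2\tau_k}\ge n^{-4}p^{2\tau}.$$
By convexity, whenever $\max(p,p')\ge p_0$,
$$|f(p)-f(p')|\ge\kappa|p-p'|,\qquad\kappa:=\frac{f(p_0)-f(0)}{p_0}\ge\frac{p_0^{2\tau}}{n^4(2\tau+1)}\ge\Gamma^{-C}.\tag{10}$$
The last step uses $2\tau+1\le n^2e^{2\tau/D^2}$.

Next, $\mathbb E\|S-\Sigma\|^2\le M^{-2}\sum_k\mathbb E\|y_k\|^4\le12n^6/M$. So $\|S-\Sigma\|\le\varepsilon$, except with probability $12n^{-4}$, and we assume this below. The total failure probability is $O(n^{-2})\le1/n$.

*The true graph is a candidate.* Let $g$ range over the 1-Lipschitz functions with $g(0)=0$. Since $g(S)=\sum_a(g(\mu_a)-g(\mu_{a+1}))U_a$, we have
$$\operatorname{res}_u(x)=\max_o\sup_g|x^\top g(S)e_o-e_u^\top g(S)x_o|.$$
Also $\|g(S)-g(\Sigma)\|\le\varepsilon$ by Lemma 5.

Consider the guess that consists of the anchors and the rounded columns $\bar Le_o$. Since $\bar L$ commutes with $g(\Sigma)$,
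$$\operatorname{res}_u(\bar Le_u)\le2\varepsilon+\|S\|_2\sqrt{\Delta+1}/M\le3\varepsilon.$$
The minimizer $\hat x_u$ obeys the same bound. Hence the $s$-sparse vector $\delta=\hat x_u-\bar Le_u$ satisfies
$$|\delta^\top g(\Sigma)e_o|\le6\varepsilon+\varepsilon\|\delta\|$$
for every anchor $o$ and every $g$.

Apply Theorem 1 to $\delta$. Define $g(f(p))=\kappa n^{-C_0}\varphi(p)$, and extend $g$ by constants outside $f([0,1])$. By (10) and the vanishing of $\varphi$ on $[0,p_0]$, this $g$ is 1-Lipschitz with $g(0)=0$. Now (3) yields
$$\kappa n^{-2C_0}\|\delta\|\le6\varepsilon+\varepsilon\|\delta\|.$$
For large $C_*$ this gives $\|\delta\|<n^{-7}/2$ for every $u$, so the guess produces $G$. This candidate is accepted, because $\|[\bar L,S]\|\le2\varepsilon$.

*The output is correct.* It follows that $\hat L$ has maximum degree at most $\Delta$ and at most $|E|$ edges. Also $\|[\hat L,\Sigma]\|\le5\varepsilon$. Comparing entries in an eigenbasis of $P$ and using (10), we get
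$$\|[\hat L,L]\Pi\|\le\frac{\lambda_N}{\kappa}\|[\hat L,\Sigma]\|\le\Gamma^C\varepsilon.$$
By Theorem 2, $\|\hat L-b\bar L\|\le\Gamma^C\varepsilon$ for some $b$. Taking traces gives $|1-b|\le N\Gamma^C\varepsilon$, and the error bound follows for large $C_*$. The error is below $n^{-7}$, so $\hat L$ contains every edge of $E$. It has at most $|E|$ edges, so it contains no others. ∎

No gap between eigenvalues enters the proof, and the filters are never estimated.

**Remark 3 (Related work [4], [5]).** The commutator criterion in Step 4 is due to [4], and its combination with a penalty on the number of edges is due to [5]. The guarantee in [5] for that estimator requires a search over all supports and depends on a separation constant that is not quantified. Inequalities (6) and (10) bound the corresponding constant here, and the anchors replace the exhaustive search.

## VI. Limits of inference from late snapshots

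The lower bounds hold even when the dynamics are known. In this section $n=N$ and $\sigma=\nu=1$. Every run has $T\ge1$ steps at rate $\alpha=1/(4\Delta)$. An estimator *succeeds* on a model if, with probability at least $0.9$, it returns the correct edge set and a matrix within $N^{-8}$ of $\bar L$. In parts (a) and (c) below, the weights are independent and uniform on $[1/2,1]$.

**Theorem 4 (Lower bounds).**

(a) Let $\Delta\ge3$ and $\log N\le D\le\sqrt N$. There is a graph of maximum degree $3$, with diameter between $D$ and $CD$, such that succeeding on all its labelings requires
$$M\ge cN^{-1}\exp\big(cT\log^2N/D^2\big).$$

(b) Let $\Delta=3$. There are two graphs with unit weights and diameter $N-2$ such that succeeding on both requires $M\ge\frac13(12/11)^{4T}$.

(c) Let $\Delta\ge5$. There is a graph of maximum degree $\Delta$ and diameter $N-\Delta+1$ on which succeeding requires $M\ge cT^{\Delta-4}$.

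*Proof.* Each snapshot has covariance $I+Q^{2T}$, where $Q=I-\alpha L$. Suppose that two models are coupled so that $\|Q^{2T}-Q'^{2T}\|\le\gamma$ always and, with probability at least $1/2$, no output is correct for both. Run a successful estimator on data from the first model. By Lemma 6, it is correct for both with probability at least $0.8-\gamma\sqrt M/2$. Hence
$$M\ge1/(3\gamma^2).\tag{11}$$

(a) For every large even $m$ there is a cubic graph on $m$ nodes with edge expansion at least an absolute constant [17]. It has $\lambda_2\ge c$ and diameter $\Theta(\log m)$. Put $\ell=\lceil CD/\log N\rceil$. Replace each edge by a path of length between $\ell$ and $4\ell$, choosing $m$ and the lengths so that there are $N$ nodes in total. Then $m\asymp N/\ell$ and the diameter is $\Theta(\ell\log N)$, as required.

For a signal $x$, let $\bar x$ be its mean over the $m$ original nodes. Cauchy–Schwarz along the paths and the spectral gap of the cubic graph give
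$$\|x-\bar x\mathbf 1\|^2\le C\ell\sum_{u\text{ original}}(x_u-\bar x)^2+C\ell^2x^\top Lx\le C\ell^2x^\top Lx.$$
So $\lambda_2\ge c/\ell^2$ for all weights in $[1/2,1]$. For every labeling,
$$\|Q^{2T}-\mathbf 1\mathbf 1^\top/N\|\le\sqrt N\,e^{-2\alpha\lambda_2T}.\tag{12}$$
Apply (11) to two labelings with different edge sets.

(b) Attach two leaves $a,b$ to one end of a path. For the second graph, also join $a$ to $b$. The vector $e_a-e_b$ is an eigenvector of the two Laplacians, with eigenvalues $1$ and $3$, and they agree on its orthogonal complement. Take $\gamma=(11/12)^{2T}$ in (11).

(c) Attach a path to one node $u$ of a clique on $\Delta$ nodes. Let $\mathcal K$ be the other clique nodes, and let $A\succeq I/2$ be the principal submatrix of $L$ on $\mathcal K$. Put $r=\lfloor(\Delta-3)/2\rfloor$. Draw $w'$ as a conditionally independent copy of $w$, given the weights of all edges not inside $\mathcal K$ and the vectors $A^{-j}\mathbf 1$ for $1\le j\le r$.

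These vectors impose $r(\Delta-1)<\binom{\Delta-1}{2}$ analytic conditions on the weights inside $\mathcal K$. By the constant rank theorem, the conditional law has no atoms, so $w'\ne w$ almost surely. The law of $\|w'-w\|$ depends only on $\Delta$. Since the path weights agree, an output that is correct for both models forces $\|w'-w\|=O(N^{-6})$. For large $N$ this has probability below $1/2$.

The difference $Y=L'-L$ is supported on $\mathcal K\times\mathcal K$, where it annihilates $A^{-j}\mathbf 1$ for $0\le j\le r$. Every vector $x$ satisfies $x_{\mathcal K}=x_u\mathbf 1+A^{-1}(Lx)_{\mathcal K}$. Iterating gives
$$x_{\mathcal K}=\sum_{j=0}^r(L^jx)_uA^{-j}\mathbf 1+A^{-r-1}(L^{r+1}x)_{\mathcal K}.$$
Thus $Y=WL^{r+1}$ with $\|W\|\le C$. By symmetry, $Y=L'^{\,r+1}W'$ with $\|W'\|\le C$. In each term of
$$Q^{2T}-Q'^{2T}=\alpha\sum_{j=0}^{2T-1}Q'^{\,j}\,Y\,Q^{2T-1-j},$$
one exponent is at least $T$. We have $\|L^{r+1}Q^T\|_2\le CT^{-r-1}$, and likewise for $L'$. So (11) applies with $\gamma=CT^{-r}$, and $2r\ge\Delta-4$. ∎

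Theorems 3 and 4(a) together give the time at which polynomial recovery ends.

**Corollary 1.** Fix $\Delta\ge3$ and let $\log N\le D\le\sqrt N$. Consider all connected graphs with $N$ nodes, maximum degree at most $\Delta$ and diameter at least $D$, with weights uniform on $[1/2,1]$. An estimator can succeed on this class with $N^{O(1)}$ snapshots if and only if $T=O(D^2/\log N)$.

Part (b) shows that, without the perturbation, this limit falls to $O(\log N)$ even at nearly maximal diameter. Part (c), with $T=N$, shows that $C_*$ must grow at least linearly in $\Delta$. Finally, (11) and (12) apply to the square grid, where $\lambda_2\ge c/N$. This gives the limit $T=O(N\log N)$ stated in the introduction.

## VII. Conclusions

The slowest modes of a sparse network with perturbed weights determine all of its edges, with polynomial conditioning. As a result, the network can be recovered from noisy snapshots of unknown consensus dynamics at polynomial cost for durations up to order $D^2/\log N$. For $\log N\le D\le\sqrt N$, this limit is optimal in the worst case.

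Open questions include: (i) whether a number of modes depending only on $s$ and $\Delta$ suffices in (4), which would close the remaining $\log^2N$ gap on grids; (ii) whether the exponent $C_*$ can be reduced to $O(\Delta)$; and (iii) whether a single convex program, such as that of [8], attains a comparable guarantee.

## Appendix: Auxiliary inequalities

**Lemma 4.** Let $\Phi$ be a real polynomial of degree at most $d$ in each of $m$ variables. Let $w_1,\dots,w_m\in[0,1]$ be independent, with densities at most $n$. For every $w^*\in[0,1]^m$ and $0<\vartheta<1$,
$$\mathbb P\big(|\Phi(w)|<\vartheta^m|\Phi(w^*)|\big)\le4mn\,\vartheta^{1/d}.$$

*Proof.* The Remez inequality [18, Sec. 5.1] implies $\sup_{[0,1]}|p|\le(4/|\Omega|)^d\sup_\Omega|p|$ for every polynomial $p$ of degree at most $d$ and every $\Omega\subset[0,1]$ of positive measure. Hence $|p|<\vartheta\sup_{[0,1]}|p|$ on a set of measure at most $4\vartheta^{1/d}$. Replace the coordinates of $w^*$ by those of $w$, one at a time. Each replacement multiplies $|\Phi|$ by less than $\vartheta$ with conditional probability at most $4n\vartheta^{1/d}$. ∎

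**Lemma 5.** If $g$ is 1-Lipschitz and $X,Y$ are symmetric, then $\|g(X)-g(Y)\|\le\|X-Y\|$.

*Proof.* If $Xu=au$ and $Yv=bv$, then $u^\top(g(X)-g(Y))v=(g(a)-g(b))u^\top v$ and $u^\top(X-Y)v=(a-b)u^\top v$. Sum the squares over two orthonormal eigenbases. ∎

**Lemma 6.** If $\Sigma,\Sigma'\succeq I$, then the total variation distance between $M$ independent samples of $\mathrm N(0,\Sigma)$ and of $\mathrm N(0,\Sigma')$ is at most $\frac12\sqrt M\,\|\Sigma-\Sigma'\|$.

*Proof.* For one sample, the two Kullback–Leibler divergences sum to $\frac12\operatorname{tr}[(\Sigma-\Sigma')(\Sigma'^{-1}-\Sigma^{-1})]\le\frac12\|\Sigma-\Sigma'\|^2$. Additivity and Pinsker's inequality give the claim. ∎

## References

[1] X. Dong, H.-T. Wai, S. Chen, L. Toni, and D. Thanou, "From topology learning to graph generation: A unifying perspective," arXiv:2609.02286, 2026.

[2] H. E. Egilmez, E. Pavez, and A. Ortega, "Graph learning from filtered signals: Graph system and diffusion kernel identification," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 5, 2019.

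[3] S. Segarra, A. G. Marques, G. Mateos, and A. Ribeiro, "Network topology inference from spectral templates," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 3, 2017.

[4] F. Barsotti, Y. De Castro, T. Espinasse, and P. Rochet, "Estimating the transition matrix of a Markov chain observed at random times," *Statist. Probab. Lett.*, vol. 94, 2014.

[5] Y. De Castro, T. Espinasse, and P. Rochet, "Reconstructing undirected graphs from eigenspaces," *J. Mach. Learn. Res.*, vol. 18, 2017.

[6] M. Navarro, Y. Wang, A. G. Marques, C. Uhler, and S. Segarra, "Joint inference of multiple graphs from matrix polynomials," *J. Mach. Learn. Res.*, vol. 23, 2022.

[7] M. T. Schaub, S. Segarra, and J. N. Tsitsiklis, "Blind identification of stochastic block models from dynamical observations," arXiv:1905.09107, 2019.

[8] Y. Zhu, M. T. Schaub, A. Jadbabaie, and S. Segarra, "Network inference from consensus dynamics with unknown parameters," arXiv:1908.01393, 2019.

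[9] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[10] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, 2006.

[11] C. Poignard, T. Pereira, and J. P. Pade, "Spectra of Laplacian matrices of weighted graphs: Structural genericity properties," *SIAM J. Appl. Math.*, vol. 78, 2018.

[12] T. K. Carne, "A transmutation formula for Markov chains," *Bull. Sci. Math.*, vol. 109, 1985.

[13] D. L. Donoho, "Superresolution via sparsity constraints," *SIAM J. Math. Anal.*, vol. 23, 1992.

[14] E. Rebrova and P. Salanevich, "On graph uncertainty principle and eigenvector delocalization," arXiv:2306.15810, 2023.

[15] T. Emmrich, "Chebotarëv's nonvanishing minors for eigenvectors of random matrices and graphs," preprint, 2023.

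[16] C. Babecki, S. Steinerberger, and R. R. Thomas, "Spectrahedral geometry of graph sparsifiers," arXiv:2306.06204, 2023.

[17] B. Bollobás, "The isoperimetric number of random regular graphs," *European J. Combin.*, vol. 9, 1988.

[18] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.
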